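# Greedy Association Rules Are Within a Factor e of the Shortest, on Average over Confidence Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a shortest $c$-representative association rule from a template is as hard to approximate as Set Cover. We ask whether one table can be this hard for many thresholds $c$ at once, and show that it cannot. A template supported by $s$ of $n$ objects has $n-s$ nontrivial confidence levels. For every table, the mean over these levels of the approximation ratio of the greedy algorithm is at most $e$. Unless P = NP, no polynomial algorithm guarantees a constant ratio below $e$, even on a fixed positive fraction of the levels. The greedy ratio reaches $\lambda$ on at most a fraction $24e^{-\lambda}$ of the levels. Hence, if $c$ is uniform on an interval of length $\delta$, the expected ratio is at most $\ln\frac{n}{s\delta}+4.2$. The upper bounds extend to $\alpha$-reducts, partial set cover and submodular cover, all with unit costs. The main tool is a sharp integral inequality, proved by an entropy argument.

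## 1 Introduction

An association rule is obtained from a template by moving some of its descriptors into the premise. For a confidence threshold $c$, one looks for the shortest premise that gives confidence at least $c$. Nguyen and Nguyen [12] proved that this problem is NP-hard, related it to the search for $\alpha$-reducts of a decision table, and proposed a greedy algorithm.

In their hardness proof the threshold comes first, and the table is then built to suit it. In data analysis the order is reversed: the table is given, and the user tries various thresholds. This suggests the following question.

> For how many confidence thresholds can one and the same table be hard?

For a single threshold the approximability is well understood. The problem is a partial cover problem on $N$ objects, for which the greedy ratio is at most $1+\ln N$ [14]. At $c=1$ it is Set Cover, where the ratio $(1-\varepsilon)\ln N$ is NP-hard to achieve [5, 6]. Moshkov, Piliszczuk and Zielosko [9, 10] studied partial covers, reducts and rules. Under a complexity assumption, they obtained logarithmic lower bounds for every fixed value of the accuracy parameter. The standard bicriteria bound (see [9]) loses only a factor about $\ln(1/\varepsilon)$, but it compares the greedy solution with the optimum for a threshold stricter by $\varepsilon$. That optimum can be arbitrarily larger.

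In this paper we compare the greedy rule with the shortest rule *for the same threshold*, on an arbitrary table, and average over thresholds. The logarithm then disappears. Over all confidence levels, which are equally spaced in $1/c$, the mean ratio is at most $e$ (Theorem 4). No polynomial algorithm has a smaller constant unless P = NP (Theorem 1). Large ratios are exponentially rare (Theorem 5). For a fixed relative support $s/n\le 1/2$ and $c$ uniform on $[1-\delta,1]$, the best expected ratio in polynomial time is $\ln\frac{n}{s\delta}$ up to an additive constant, again unless P = NP (Theorems 2 and 6).

The closest earlier work is the budget-smoothed analysis of Rubinstein and Zhao [13]. They maximize a monotone submodular function under a random budget and show that greedy is optimal for every budget distribution. In that setting the ratio remains a constant, between $1-1/e$ and $0.9087$. We randomize the required value instead and measure the cost, and the order of the ratio changes. Our lower bound uses their device of a weighted disjoint union of hard covering instances.

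Results on min-sum set cover and its $\ell_p$ versions [1, 7] also concern a whole greedy run. They bound a ratio of averages, which is governed by the thresholds with long solutions and does not control the average of the ratios. Average-case analyses such as [2] assume random data, which we do not. To our knowledge, no constant bound on the mean ratio over thresholds was known.

Section 2 fixes the notation. Section 3 contains the lower bounds. In Section 4 we prove the integral inequality, and in Section 5 we apply it to the greedy algorithm and give a tight example. Section 6 lists some remaining questions.

## 2 Basic notions

### 2.1 Templates, rules and confidence levels

Consider an information table with $n$ objects and a template $T=D_1\wedge\dots\wedge D_m$, where each descriptor has the form $(a=v)$. For $P\subseteq DESC(T)=\{D_1,\dots,D_m\}$, let $support(P)$ be the number of objects satisfying all descriptors in $P$. Write $s$ for the support of $T$, assume $0<s<n$, and put $N=n-s$.

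The rule $R_P$ has premise $P$, and the remaining descriptors form its conclusion. Its *length* is $|P|$ and its *confidence* is $s/support(P)$. It is *$c$-representative* if $P$ is inclusion-minimal among the premises of confidence at least $c$. A shortest rule of confidence at least $c$ is $c$-representative, and every rule of confidence at least $c$ can be pruned to a $c$-representative one.

Let
$$f(P)=\frac{n-support(P)}{N}.$$
This is the fraction of the objects not satisfying $T$ that fail some descriptor in $P$. The function $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f(DESC(T))=1$. As in [12],
$$confidence(R_P)\ge c\iff f(P)\ge\alpha(c),\qquad\text{where }\ \alpha(c)=\frac{n-s/c}{n-s}. \tag{1}$$
For $\alpha\in(0,1]$, define
$$L(\alpha)=\min\{|P|: f(P)\ge\alpha\}.$$

Every threshold $c>s/n$ is equivalent to one of the $N$ *confidence levels* $s/(s+r)$, $r=0,\dots,N-1$. Their values of $\alpha$ are $1-r/N$. An algorithm receives a table, a template and a level, and returns a rule with at least that confidence. Its *ratio* is the length of this rule divided by $L(\alpha)$. For $c\le s/n$ we agree that it returns the empty premise and has ratio 1.

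Any family of sets covering a finite set $\Omega$ can be turned into a table. Take one object for each point of $\Omega$, and $s\geq 1$ further objects. For each set $S$ take an attribute $a_S$, equal to 0 on $S$ and to 1 elsewhere, and let $T=\bigwedge_S(a_S=1)$. Then $f(P)$ is the fraction of $\Omega$ covered by the sets corresponding to $P$. We shall describe tables by set systems in this way.

### 2.2 The greedy algorithm

We use the algorithm of [12, Section 5.2], with the stopping condition written as in (1).

> **Greedy rule**
>
> 1. Start with $P=\emptyset$.
> 2. While $f(P)<\alpha$, add to $P$ a descriptor $D$ maximizing $f(P\cup\{D\})$.
> 3. Delete unnecessary descriptors from $P$.

Our upper bounds do not need Step 3. Fix a rule for breaking ties and run Step 2 with $\alpha=1$. Let $0=g_0<g_1<\dots<g_l=1$ be the successive values of $f(P)$, and put $h_i=g_i-g_{i-1}$. The rule returned for $\alpha$ has length at most
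$$G(\alpha)=\min\{i:g_i\ge\alpha\}.$$
Both $G$ and $L$ are constant on each interval $(\frac{j-1}{N},\frac jN]$. So the mean of $G/L$ over the confidence levels is $\int_0^1G(\alpha)/L(\alpha)\,d\alpha$.

We need only the classical properties [11]
$$h_1\ge\dots\ge h_l>0,\qquad x-g_{i-1}\le L(x)\,h_i\quad(0<x\le1,\ 1\le i\le l). \tag{2}$$
For the second one, note that adding an optimal set for $x$ to the current $P$ gains at least $x-g_{i-1}$. By submodularity, one of its $L(x)$ elements gains at least a $1/L(x)$ share of this.

Thus (2) holds for the greedy algorithm on every monotone submodular function with $f(\emptyset)=0$ and maximum 1. This includes partial set cover, and the discernibility degree that defines the $\alpha$-reducts of a decision table.

## 3 Tables that are hard for almost all levels

We use the following result of Feige, Lovász and Tetali [7], which extends [6]. For all $c_0,\varepsilon>0$, given a set system and an integer $k$, it is NP-hard to distinguish between two cases:

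- some $k$ sets cover all points;
- for every $1\le x\le c_0k$, any $x$ sets cover at most a fraction $1-(1-1/k)^x+\varepsilon$ of the points.

Instances with bounded $k$, or with a point lying in no set, are easy, so we may exclude them. For $x\le c_0k$ we have $e^{-x/k}-(1-1/k)^x\le c_0/(2k)$. For $x>c_0k$ we have $e^{-x/k}<e^{-c_0}$. Taking $c_0$ and then $k$ large, we see that for every $\varepsilon>0$ it is NP-hard to distinguish between:

- **(Y)** some $k$ sets cover all points;
- **(N)** for every $x\ge0$, any $x$ sets cover at most a fraction $1-e^{-x/k}+\varepsilon$ of the points.

Write $\eta_j=1+\frac12+\dots+\frac1j$, with $\eta_0=0$.

**Theorem 1.** *Let $\beta<e$ and $\nu>0$. Unless P = NP, no polynomial algorithm has, for every table and template, ratio at most $\beta$ on at least a fraction $\nu$ of the confidence levels. In particular, no polynomial algorithm guarantees a mean ratio at most a constant smaller than $e$.*

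*Proof.* We may assume $\beta>1$. Put $\xi=(1-\ln\beta)/2>0$ and $\kappa_u=\frac1u\ln(u^u/u!)$. Since $\kappa_u\to1$, for $u=\lceil\beta j\rceil$ we have $\eta_u-\kappa_u-\eta_{j-1}\to-2\xi$ as $j\to\infty$. Choose $j_0$ such that
$$\eta_u-\kappa_u+\xi\le\eta_{j-1}\qquad\text{for all } j>j_0,\ u=\lceil\beta j\rceil. \tag{3}$$
Next choose $J>j_0$ with $\eta_{j_0}/\eta_J<\nu$, and put $\varepsilon=\xi/\eta_J$. All these numbers are constants.

Given an instance of (Y)/(N), take $J$ disjoint copies of it, and replace each point of the $j$-th copy by $J!/j$ identical points. Form the corresponding table. The $j$-th copy contains a fraction $1/(j\eta_J)$ of the points. Say that a level belongs to *block $j$* if $\eta_{j-1}<\eta_J\alpha\le\eta_j$.

In case (Y), we can cover the first $j$ copies with $jk$ sets. Hence $L(\alpha)\le jk$ on block $j$.

In case (N), let $P$ have at most $uk$ sets, of which $w_ik$ come from the $i$-th copy. Then $\sum_i w_i\le u$ and
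$$\eta_Jf(P)\le\sum_{i=1}^J\frac{1-e^{-w_i}}{i}+\xi .$$
The maximum of $(1-e^{-w})/i-w/u$ over $w\ge0$ is 0 for $i>u$. For $i\le u$ it is the nonnegative number $\frac1i-\frac1u-\frac1u\ln\frac ui$. Therefore
$$\eta_Jf(P)\le1+\sum_{i=1}^u\Big(\frac1i-\frac1u-\frac1u\ln\frac ui\Big)+\xi=\eta_u-\kappa_u+\xi .$$
By (3), we get $L(\alpha)>\beta jk$ on every block $j>j_0$.

Suppose that an algorithm as in the statement exists. Run it at all $N$ levels, and accept if it returns a rule of length at most $\beta jk$ at some level in a block $j>j_0$. In case (N) this never happens. In case (Y) it does, because the first $j_0$ blocks contain less than a fraction $\nu$ of the levels. Hence P = NP.

Finally, suppose that the mean ratio is at most $\beta'<e$, and take $\beta\in(\beta',e)$. By Markov's inequality, the ratio is at most $\beta$ on at least a fraction $1-\beta'/\beta$ of the levels. ∎

A user who wants only confident rules will choose $c$ near 1. The problem is then harder.

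**Theorem 2.** *Fix rational numbers $0<\sigma\le\frac12$ and $0<\delta<1$, and let $c$ be uniform on $[1-\delta,1]$. Unless P = NP, no polynomial algorithm has expected ratio at most $\ln\frac1{\sigma\delta}-1$ for all tables and templates with $s/n=\sigma$.*

*Proof.* Turn an instance of (Y)/(N) into a table with $s/n=\sigma$, replicating all points equally if necessary. Let $X$ be the expected length of the returned rule divided by $k$. We can compute $X$ by running the algorithm at each level. In case (Y), $X$ is at most the expected ratio.

In case (N), a rule of confidence at least $c$ has length at least $-k\ln(1-\alpha(c)+\varepsilon)$. Here $1-\alpha(c)=\frac{\sigma}{1-\sigma}\cdot\frac{1-c}{c}$. As $\varepsilon\to0$, the resulting lower bound on $X$ tends to
$$\ln\frac{1-\sigma}{\sigma}+\mathbb E\ln\frac1{1-c}+\mathbb E\ln c\ \ge\ \ln\frac{1-\sigma}{\sigma}+\Big(1+\ln\frac1\delta\Big)-1\ \ge\ \ln\frac1{\sigma\delta}-\ln2 .$$
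For a small enough fixed $\varepsilon$, the value of $X$ therefore separates the two cases. ∎

## 4 An integral inequality

The next theorem resembles the integral form of Carleman's inequality [8], which has the same constant $e$. The proof matches two densities by their quantiles, as is usual in transport proofs of integral inequalities (see e.g. [3]). The use of entropy was suggested by the formula of [4] for the maximum entropy of an ordered pair with given marginals. We need no result from these papers.

**Theorem 3.** *Let $p>0$ and $\Lambda$ be continuous on $[0,1]$, with $\Lambda(y)=O(y)$ and*
$$(y-z)\,p(z)\le\Lambda(y)\qquad(0\le z\le y\le1). \tag{4}$$
*Then $\Gamma(x)=\int_0^xp$ satisfies*
$$\int_0^1\Big(\frac{\Gamma(x)}{\Lambda(x)}\Big)^2dx\le e^2 .$$

*Proof.* Denote the integral by $M$. For $0<x\le1$ define
$$q=\frac{\Gamma}{\Lambda^2},\qquad H(x)=\int_x^1q,\qquad A(x)=\int_0^xpH,\qquad B(x)=\int_0^x\Gamma q,\qquad V=\Gamma H .$$
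By (4), $\Lambda(x)\ge p(0)x$. So, up to constant factors, $\Gamma$ and $\Lambda$ equal $x$, the function $q$ equals $1/x$, and $H$ equals $\ln(1/x)$. It follows that all integrals below converge absolutely. It also follows that $V$ and $V\ln(\Gamma/H)$ tend to 0 at both ends of $(0,1)$.

Since $V'=A'-B'$, we have $V=A-B$ and $A(1)=B(1)=M$. For $\theta\in[0,1]$, the function
$$F_\theta=\theta A+(1-\theta)B=B+\theta V$$
is an increasing bijection of $[0,1]$ onto $[0,M]$, with positive continuous derivative on $(0,1)$.

Fix $t\in(0,M)$ and put $x_\theta=F_\theta^{-1}(t)$. Implicit differentiation gives $\partial x_\theta/\partial\theta=-V(x_\theta)/F_\theta'(x_\theta)<0$. Thus $z=x_1=A^{-1}(t)$ is smaller than $y=x_0=B^{-1}(t)$, and by (4),
$$\int_0^1\frac{V(x_\theta)}{F'_\theta(x_\theta)}\,d\theta=y-z\le\frac{\Lambda(y)}{p(z)} .$$
Jensen's inequality yields
$$\int_0^1\ln\frac{V(x_\theta)}{F'_\theta(x_\theta)}\,d\theta\le\ln\Lambda(B^{-1}(t))-\ln p(A^{-1}(t)).$$
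Integrate over $t\in(0,M)$. In the three terms, substitute $t=F_\theta(x)$, $t=B(x)$ and $t=A(x)$ respectively. This gives
$$\int_0^1\!\!\int_0^1F_\theta'\ln\frac{V}{F_\theta'}\,dx\,d\theta\le\int_0^1\big(B'\ln\Lambda-A'\ln p\big)\,dx. \tag{5}$$

For fixed $V>0$, the function $u\mapsto u\ln(V/u)$ is concave. Moreover, $V/A'=\Gamma/p$ and $V/B'=H\Lambda^2/\Gamma$. Hence the left side of (5) is at least
$$\frac12\int_0^1\Big(A'\ln\frac\Gamma p+B'\ln\frac{H\Lambda^2}{\Gamma}\Big)dx .$$
The terms with $\ln\Lambda$ cancel, and we are left with
$$\int_0^1\Big(A'\ln(\Gamma p)-B'\ln\frac\Gamma H\Big)dx\le0 .$$
Now write $\Gamma p=A'\cdot\Gamma/H$ and integrate by parts:
$$\int_0^1A'\ln A'\le-\int_0^1V'\ln\frac\Gamma H=\int_0^1V\Big(\frac p\Gamma+\frac qH\Big)=\int_0^1(A'+B')=2M .$$
By Jensen's inequality, the left side is at least $M\ln M$. So $\ln M\le2$. ∎

The constant is sharp. For $p(z)=e^{az}$ and the least admissible $\Lambda$, we have $\Lambda(x)=e^{ax-1}/a$ when $x\ge1/a$. Then $\Gamma/\Lambda\to e$ on $(0,1]$ as $a\to\infty$.

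## 5 The greedy algorithm at a typical threshold

The upper bounds in this section use only (2) and the fact that $L$ takes positive integer values.

### 5.1 Interpolating a greedy run

Let $h$ be the function on $[0,1]$ that is linear between consecutive points $g_i$ and satisfies $h(g_{i-1})=h_i$ for $1\le i\le l$, and $h(1)=h_l$. It is positive and nonincreasing. Define
$$p=\frac1h,\qquad\Gamma(x)=\int_0^xp,\qquad\Lambda(x)=\max_{1\le j\le l}\frac{x-g_{j-1}}{h_j},\qquad\rho=\frac\Gamma\Lambda .$$
For $0\le i<l$ put $I_i=(g_i,g_{i+1}]$ and $\gamma_i=\frac12\ln(h_1/h_{i+1})\ge 0$. On $I_i$ we have $G=i+1$.

**Lemma 1.**

(a) *For $x\in(0,1]$ we have $x/h_1\le\Lambda(x)\le\min\{\Gamma(x),L(x)\}$. For all $x,z\in[0,1]$ we have $x-z\le\Lambda(x)h(z)$.*

(b) *On $I_i$, the function $\Lambda$ is strictly increasing with slope at most $1/h_{i+1}$. For $0\le\varphi\le1$ we have $\Gamma(g_i+\varphi h_{i+1})\ge i+\gamma_i+\varphi$.*

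(c) *If $k$ is a positive integer and $\Lambda(g_i)\le k$, then $\gamma_i\ge\dfrac{i-k}{2k-1}$.*

*Proof.* (a) The term $j=1$ gives the lower bound, and $\Lambda\le L$ follows from (2). Since $p$ is nondecreasing, $(x-g_{j-1})p(g_{j-1})\le\Gamma(x)$, so $\Lambda\le\Gamma$. The last inequality holds at $z=g_0,\dots,g_l$, and both its sides are linear in $z$ between these points.

(b) For $x\in I_i$, the maximum defining $\Lambda(x)$ is attained at some $j\le i+1$. This gives the claim about the slope. Next, for $1\le j<l$ and $u=\ln(h_j/h_{j+1})$,
$$\int_{g_{j-1}}^{g_j}p=\frac{u}{1-e^{-u}}\ge1+\frac u2 ,$$
where the fraction is read as 1 if $u=0$. Summing over $j\le i$ gives $\Gamma(g_i)\ge i+\gamma_i$. Finally, $p\ge1/h_{i+1}$ on $I_i$.

(c) By (a), $g_i\le kh_1$, and $p(z)\le\min\{k/(g_i-z),\,1/h_{i+1}\}$ for $z<g_i$. Hence
$$i+\gamma_i\le\Gamma(g_i)\le\int_0^{kh_1}\min\Big\{\frac ku,\frac1{h_{i+1}}\Big\}\,du=k(1+2\gamma_i).\qquad∎$$

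By part (a), Theorem 3 applies, and so
$$\int_0^1\rho^2\le e^2. \tag{6}$$

### 5.2 The mean ratio

**Theorem 4.** *For every table and template, the mean ratio of the greedy algorithm over all confidence levels is at most $e$. More precisely,*
$$\int_0^1\frac{G(\alpha)}{L(\alpha)}\,d\alpha\le e\qquad\text{and}\qquad\int_0^1\Big(\frac{G(\alpha)-1}{L(\alpha)}\Big)^2d\alpha\le e^2 .$$
*Both inequalities hold for every monotone submodular function $f$ on a finite set with $f(\emptyset)=0$ and maximum 1.*

*Proof.* By Lemma 1, $G-1\le\Gamma$ and $L\ge\Lambda$. So the second inequality follows from (6).

For the first one we must account for the last greedy step. Put $\psi(u)=(e^2+u^2)/(2e)$. This function is convex, and $\psi(u)\ge u$. Let $\bar\rho$ be the mean of $\rho$ on $I_i$. We claim that
$$\text{the mean of } G/L \text{ on } I_i \text{ is at most } \psi(\bar\rho). \tag{7}$$
Given (7), Jensen's inequality and (6) yield $\int G/L\le\int\psi(\rho)\le e$.

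If $i\le1$, then $G\le L$ on $I_i$, because $L\geq\Lambda>1$ on $I_1$. Since $\psi\ge e/2>1$, the claim holds in this case.

Let $i\ge2$, and put $k=\lfloor\Lambda(g_i)\rfloor+1$. Then $k\ge2$. Write the points of $I_i$ as $g_i+\varphi h_{i+1}$, and let $b\in(0,1]$ be the largest $\varphi$ at which $\Lambda\le k$. As $L$ is an integer and $L\ge\Lambda$, we have $L\ge k$ on $I_i$, and $L\ge k+1$ for $\varphi>b$. So the mean of $G/L$ on $I_i$ is at most
$$r=(i+1)\Big(\frac bk+\frac{1-b}{k+1}\Big)\le\frac{i+1}k .$$

For $\varphi\le b$, Lemma 1(b) gives $\rho\ge(i+\gamma_i+\varphi)/k$. For $\varphi>b$, it gives $\Lambda\le k+\varphi-b\le k+1$. Adding $k+1-\Lambda\ge0$ to the numerator and the denominator of $\Gamma/\Lambda\ge1$ cannot increase the fraction. Thus for $\varphi>b$,
$$\rho\ge\frac{\Gamma+k+1-\Lambda}{k+1}\ge\frac{i+1+b}{k+1}.$$
Integrating over $\varphi$, and using $k+1\le2k$, we obtain
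$$\bar\rho-r\ge\frac{b(\gamma_i+b/2-1)}{k}+\frac{b(1-b)}{k+1}\ge\frac{b(\gamma_i-1/2)}{k}.$$

If $\gamma_i\ge\frac12$, then $r\le\bar\rho\le\psi(\bar\rho)$, as required. Otherwise Lemma 1(c) gives $i+1\le2k$, so $r\le2$. It also gives
$$r-\bar\rho\le\frac{1/2-\gamma_i}{k}\le\frac{1+2(2k-i-1)}{2k(2k-1)}\le\frac{1+2k(2-r)}{2k(2k-1)}\le\frac1{12}+\frac{2-r}3 .$$
Hence $2-\bar\rho\le\frac1{12}+\frac43(2-r)$. Using the tangent to $\psi$ at 2, we get
$$\psi(\bar\rho)\ge\psi(2)-\frac2e(2-\bar\rho)\ge\Big(\psi(2)-\frac1{6e}\Big)-\frac8{3e}(2-r)\ge r ,$$
because $\psi(2)-\frac1{6e}>2.03$ and $\frac8{3e}<1$. This proves (7). ∎

### 5.3 Large ratios and a random confidence

**Theorem 5.** *In the setting of Theorem 4, for every $\lambda>0$, the set of $\alpha\in(0,1]$ with $G(\alpha)\ge\lambda L(\alpha)$ has measure at most $24e^{-\lambda}$.*

*Proof.* Since $e^3<24$, we may assume $\lambda>3$. Suppose that $x\in I_i$ and $G(x)\ge\lambda L(x)$. Lemma 1(c) with $k=L(x)$ gives $\gamma_i\ge1$. Then $\Gamma(x)\ge G(x)$ by Lemma 1(b), and so $\rho(x)\ge\lambda$. It is therefore enough to bound the measure of $\{\rho\ge\lambda\}$.

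Let $w:[0,\Gamma(1)]\to[0,1]$ be the inverse of $\Gamma$. Its derivative $w'=h\circ w$ is nonincreasing, and Lemma 1(a) says that
$$x-w(u)\le\Lambda(x)\,w'(u)\qquad\text{for all } x,u. \tag{8}$$
Call $\tau>0$ *bad* if $\rho(w(\tau))\ge\lambda$, that is, if $\Lambda(w(\tau))\le\tau/\lambda$. Since $\rho(x)\to1$ as $x\to0$, the bad points form a compact set not containing 0. If it is empty, we are done. Otherwise let $\tau_1$ be the first bad point, and let $\tau_{j+1}$ be the first bad point that is at least $2\tau_j$, as long as there is one. The intervals $[\tau_j,2\tau_j]$ cover all bad points.

Fix $\tau=\tau_j$ and put $a=\tau/\lambda$. If $\tau'\in[\tau,2\tau]$ is bad, then (8) gives $w(\tau')-w(\tau)\le2a\,w'(\tau)$. So the images under $w$ of these bad points have measure at most $2a\,w'(\tau)$.

Put $d(u)=w(\tau)-w(u)$ for $0\le u\le\tau$. By (8), $d\le-a\,d'$, so $e^{u/a}d(u)$ is nonincreasing. Together with the concavity of $w$, this gives
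$$a\,w'(\tau)\le d(\tau-a)\le e^{2-\lambda}d(a),\qquad w(2a)-w(a)=d(a)-d(2a)\ge(1-e^{-1})\,d(a).$$
Consequently
$$2a\,w'(\tau)\le\frac{2e^3}{e-1}\,e^{-\lambda}\big(w(2a)-w(a)\big).$$
For different $j$, the intervals $[a,2a]$ have disjoint interiors. The differences $w(2a)-w(a)$ therefore add up to at most 1. It remains to note that $2e^3/(e-1)<24$. ∎

**Theorem 6.** *Let $c$ be uniform on any subinterval of $(0,1]$ of length $\delta$. For every table and template, the expected ratio of the greedy algorithm is at most $\ln\frac n{s\delta}+4.2$.*

*Proof.* By (1), $\alpha'(c)=s/(c^2N)\ge s/n$. So the density of $\alpha(c)$ is at most $K=n/(s\delta)$. For $\lambda>1$, Theorem 5 shows that the ratio is at least $\lambda$ with probability at most $24Ke^{-\lambda}$. Its expectation is thus at most
$$\int_0^\infty\min\{1,24Ke^{-\lambda}\}\,d\lambda=1+\ln(24K)<\ln K+4.2 .\qquad∎$$

This bound depends on the table only through the relative support $s/n$. Theorem 2 shows that it is optimal up to an additive constant for the intervals $[1-\delta,1]$ and fixed $s/n\le\frac12$, unless P = NP.

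**Remark.** The second algorithm of [12] keeps a working set of several premises and extends all of them in each round. Theorems 4–6 also hold for the first rule that it finds, whatever the size of the working set.

To see this, for $z\in\{0,\frac1N,\dots,1\}$ let $\Phi(z)$ be the number $\max_{0<x\le1}\big(z+\frac{x-z}{L(x)}\big)$ rounded up to a multiple of $1/N$. Then $\Phi$ is nondecreasing, $\Phi(z)-z$ is nonincreasing, and $z<\Phi(z)\le1$ for $z<1$. So the sequence $g_0=0$, $g_i=\Phi(g_{i-1})$, stopped at 1, satisfies (2). The best extension of a premise $P$ by one descriptor has value at least $\Phi(f(P))$. By induction, the best premise in the working set after $i$ rounds has value at least $g_i$. Our proofs apply to this sequence unchanged.

### 5.4 An example

We show, without complexity assumptions, that the constant $e$ is exact for the greedy algorithm, even with the pruning in Step 3.

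Fix $J$ and put $K=((J+2)!)^2$. The points are the pairs $(i,u)$ with $1\le i\le J$ and $1\le u\le K/i$. For $j\le J$ put $k_j=\lfloor j/e\rfloor+2$. There are two kinds of sets:

- the *rows* $S_i$, consisting of all points with first coordinate $i$;
- the *columns* $C_{j,a}=\{(i,u): i\le j,\ u\equiv a \pmod{k_j}\}$, for $j\le J$ and $0\le a<k_j$.

Suppose that $S_1,\dots,S_{i-1}$ have been chosen. The row $S_i$ covers $K/i$ new points, and later rows cover fewer. A column $C_{j,a}$ covers no new point if $j<i$, and $K(\eta_j-\eta_{i-1})/k_j$ new points if $j\ge i$. The latter number is smaller than $K/i$, because
$$i(\eta_j-\eta_{i-1})\le1+i\ln\frac ji\le1+\frac je<k_j .$$
So the algorithm chooses $S_1,S_2,\dots$ in this order, without ties.

For $\eta_{j-1}<\eta_J\alpha\le\eta_j$ it stops with $j$ rows. None of them can be deleted, since they are disjoint and the last one is the smallest. The $k_j$ columns $C_{j,a}$ cover the same points, so $L(\alpha)\le k_j$. Hence the mean ratio is at least
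$$\frac1{\eta_J}\sum_{j=1}^J\frac1j\cdot\frac j{k_j},$$
which tends to $e$ as $J\to\infty$.

## 6 Conclusions

The logarithmic loss of the greedy algorithm for shortest representative rules can occur only at a small fraction of the confidence levels of any given table. Its mean ratio over all levels is at most $e$. Unless P = NP, no polynomial algorithm can guarantee a smaller constant, even on a fixed positive fraction of the levels. The upper bounds carry over to $\alpha$-reducts, partial set cover and submodular cover with unit costs.

Some questions remain. We have not optimized the constant 24 in Theorem 5, and Theorems 2 and 6 leave an additive gap of 5.2. We do not know whether $G-1$ can be replaced by $G$ in the quadratic bound of Theorem 4, nor the largest exponent that can replace 2 in Theorem 3 with the constant $e$ unchanged. Descriptors with unequal costs are not treated here.

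## References

1. N. Bansal, J. Batra, M. Farhadi, P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. SODA 2021; arXiv:2007.09172.
2. E. Balkanski, J. Chatzitheodorou, F. Sentenac. On the average-case performance of greedy for maximum coverage. arXiv:2604.24884, 2026.
3. F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134 (1998), 335–361.
4. C. Butucea, J.-F. Delmas, A. Dutfoy, R. Fischer. Maximum entropy distribution of order statistics with given marginals. *Bernoulli* 24 (2018), 115–155.
5. I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014, 624–633.
6. U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45 (1998), 634–652.
7. U. Feige, L. Lovász, P. Tetali. Approximating min sum set cover. *Algorithmica* 40 (2004), 219–234.
8. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1934.
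9. M. Ju. Moshkov, M. Piliszczuk, B. Zielosko. *Partial Covers, Reducts and Decision Rules in Rough Sets*. Springer, 2008.
10. M. Ju. Moshkov, M. Piliszczuk, B. Zielosko. Greedy algorithm for construction of partial association rules. *Fundamenta Informaticae* 92(3) (2009).
11. G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14 (1978), 265–294.
12. H. S. Nguyen, S. H. Nguyen. Rough sets and association rule generation. *Fundamenta Informaticae* 40(4) (1999).
13. A. Rubinstein, J. Zhao. Budget-smoothed analysis for submodular maximization. ITCS 2022; arXiv:2102.05782.
14. P. Slavík. Improved performance of the greedy algorithm for partial cover. *Information Processing Letters* 64 (1997), 251–254.
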